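\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Ball}{\mathcal{B}_d}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eqdef}{\coloneqq}

\title{A Short Proof of the Sample Complexity Bounds for\\ Mean Estimation with Mean-Shift Contamination}
\author{Claude}
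\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating the location of a known base distribution when a fraction of the samples comes from arbitrary translates of it. Diakonikolas, Iakovidis, Kane and Liu bounded the sample complexity of this problem from both sides in terms of the characteristic function of the base distribution. We give short, self-contained proofs of both bounds, in slightly stronger form. The main new ingredient is an explicit adversary for the lower bound: a compound Poisson shift whose characteristic function has exactly linear phase on the relevant frequency bands. This shift and its mirror image form the hard pair of instances. They replace the smooth windows, signed measures and norm estimates of the original argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

Robust statistics asks how much can be learned from data of which only a part follows the assumed model. The answer depends on what the rest of the data may look like. In Huber's model~\cite{Hub64} the outliers are unrestricted, and even a Gaussian mean cannot be recovered beyond a fixed accuracy, however large the sample. Arbitrary accuracy can become possible if the outliers carry the same noise as the inliers and differ only in location.

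\begin{definition}[Mean-Shift Contamination]\label{def:model}
Fix $\alpha\in(0,1/2)$ and a known distribution $D$ on $\R^d$. An $\alpha$-contaminated sample with target $\mu\in\R^d$ is a sum $x=y+z$ of independent random vectors, where $y\sim D$ and the law of $z$ is arbitrary subject to $\Pr[z=\mu]\ge1-\alpha$.
\end{definition}

Equivalently, $z$ is $\mu$ with probability $1-\alpha$ and is otherwise drawn from an unknown distribution $Q$. If $D$ is centered, then $\mu$ is the mean of the inliers; our proofs do not use centering. The goal is to find $\mu$ to Euclidean error $\eps$, with probability at least $2/3$, from i.i.d.\ samples.

The model arises in multiple testing, where the null distribution has to be estimated from the data~\cite{Efr04,CJ10}. For Gaussian $D$, the univariate minimax rate was found in~\cite{KG25} and an efficient multivariate estimator in~\cite{DIKP25}. Diakonikolas, Iakovidis, Kane and Liu~\cite{DIKL26} then proved qualitatively matching upper and lower bounds for general $D$. The most technical part of their work is the existence of two adversaries that agree on a periodic set of frequencies. \emph{Can such adversaries simply be written down?} We show that they can, and use them to give a short proof of the full result.

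\subsection{Our Results}

Let $\phi_D$ be the characteristic function of $D$. The parameter introduced in~\cite{DIKL26} is
\[
\delta(\eps,\alpha,D)\eqdef\inf_{\|v\|\ge\eps}\ \sup_{\omega:\ \dist(\omega\cdot v,\Z)\ge\alpha}|\phi_D(\omega)|\;.
\]

\begin{theorem}[Main Result of~\cite{DIKL26}, Informal]\label{thm:informal}
Under mild regularity conditions, $\widetilde O_\alpha(d/\delta(\eps,\alpha,D)^2)$ samples suffice to estimate $\mu$ to error $\eps$. For $d=1$, at least $\delta(\eps,c\alpha,D)^{-\Omega(1)}$ samples are needed, where $c>0$ is a universal constant.
\end{theorem}

The formal content of this statement is Theorems~3.2 and~4.1 of~\cite{DIKL26}. (The constant $c$ appears in the latter and is suppressed in their informal version.) We prove Theorems~\ref{thm:upper} and~\ref{thm:lower} below. Corollary~\ref{cor:upper} and Remark~\ref{rem:implies} deduce the two original bounds from them, and Section~\ref{ssec:informal} deduces Theorem~\ref{thm:informal}.

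The new proofs give slightly more than the original ones. The sample bound for the algorithm does not involve a Lipschitz constant of $\phi_D$, and it needs only $(1-\alpha)A>\alpha$ in place of $(1-\alpha)A>2\alpha$, where $A$ is the witness parameter of Definition~\ref{def:witness}. The lower bound has explicit constants, and a secondary error term and a side condition disappear from it.

\paragraph{Related Work}
Our estimator is a variant of the one in~\cite{DIKL26}, and its test statistic goes back to~\cite{KG25}. Using this statistic to accept or reject candidates is also the basis of the Gaussian confidence intervals of~\cite{WCG26}. Computationally efficient Fourier estimators are studied in~\cite{KKLZ26}; like~\cite{DIKL26}, we consider sample complexity only.

Two-point lower bounds that match characteristic functions near the origin appear in~\cite{CJ10,KG25}. From~\cite{DIKL26} we take the idea of matching on periodic bands and the passage to total variation by truncation and Plancherel's theorem. Our jump distribution has the weights of the Riesz--Boas interpolation formula~\cite{Rie14,Boa37}, which underlies a classical proof of Bernstein's inequality. Triangle waves are also a classical source of distinct characteristic functions that agree on an interval~\cite[Section~XV.2a]{Fel71}. To our knowledge, the compound Poisson adversary built from these weights is new.

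\subsection{Notation and Preliminaries}

For a random vector $x$ with law $P$, write $\phi_x(\omega)=\phi_P(\omega)\eqdef\E[e^{2\pi i\,\omega\cdot x}]$. The closed Euclidean ball of radius $R$ about the origin is $\Ball(R)$. A set is $s$-separated if its points are at mutual distance at least $s$. By comparing volumes, an $s$-separated subset of $\Ball(B)$ has at most $(1+2B/s)^d$ points. Besides Hoeffding's inequality, we use three textbook facts.

\begin{fact}[Integration by Parts]\label{fact:decay}
If $D$ has a density $p$ with $M_1\eqdef\max_j\|\partial p/\partial x_j\|_{L^1}<\infty$ (weak derivatives), then $2\pi|\omega_j||\phi_D(\omega)|\le M_1$ for all $j$. Hence $|\phi_D(\omega)|\le\sqrt d\,M_1/(2\pi\|\omega\|)$.
\end{fact}

\begin{fact}[Plancherel]\label{fact:plancherel}
If $P_0,P_1$ are distributions on $\R$ with $\phi_{P_0}-\phi_{P_1}\in L^2$, then $P_0-P_1$ has a density with the same $L^2$ norm. By Cauchy--Schwarz, $|P_0(S)-P_1(S)|\le\sqrt{|S|}\,\|\phi_{P_0}-\phi_{P_1}\|_{L^2}$ for every Borel set $S$ of finite Lebesgue measure $|S|$.
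\end{fact}

\begin{fact}[Triangle Wave]\label{fact:triangle}
The Fourier series of $\arcsin(\sin\theta)$ gives
\[
\theta=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)\theta)}{(2j+1)^2}\qquad\text{for }|\theta|\le\frac\pi2\;.
\]
At $\theta=\pi/2$ this says that $\sum_{j\ge0}(2j+1)^{-2}=\pi^2/8$.
\end{fact}

\section{Our Techniques}

\paragraph{Upper Bound}
Dividing the characteristic function of the data by $\phi_D(\omega)$ locates $(1-\alpha)e^{2\pi i\,\omega\cdot\mu}$ to within $\alpha$. We return any point that satisfies these constraints, with a little slack, on a net of frequencies. The target $\mu$ is itself such a point, so the analysis needs no net of candidates and no comparison of near candidates with far ones. The frequency net can be chosen inside the set where $|\phi_D|$ is large, so the analysis needs no Lipschitz bound either.

\paragraph{Lower Bound}
We need two shifts, with heavy atoms at different points, whose characteristic functions agree whenever $\eps\omega$ is close to an integer. In~\cite{DIKL26} this is treated as an additive problem: one designs the \emph{difference} of the two characteristic functions, and then proves that its inverse transform is small enough to be realized by an adversary.

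We treat it as a problem about phases. A random variable $Z$ and its mirror image $v-Z$ have characteristic functions of equal modulus, and these agree wherever the phase of $\phi_Z(\omega)$ equals $\pi v\omega$. So we want a variable that is usually zero and yet has exactly linear phase on an interval. If $Z$ is a sum of a $\mathrm{Poisson}(\lambda)$ number of independent jumps $J$, then $Z=0$ with probability at least $1-\lambda$, and its phase is $\lambda\,\E[\sin(2\pi\omega J)]$. This is a sine series whose coefficients we are free to choose, and we choose the triangle wave. Placing the jumps on the lattice $\eps\Z$ repeats the agreement on every band.

\section{Sample-Efficient Algorithm}\label{sec:upper}

The upper bound holds under the following condition.

\begin{definition}[Frequency Witnesses~\cite{DIKL26}]\label{def:witness}
Let $F\eqdef\{\omega\in\R^d:|\phi_D(\omega)|\ge\delta\}$. The $(\eps,A,\delta)$-frequency-witness condition holds if each $v$ with $\|v\|\ge\eps$ has some $\omega\in F$ with $|\sin(\pi\,\omega\cdot v)|\ge A$.
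\end{definition}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1.} \textbf{Input:} samples $x_1,\dots,x_n$ and the parameters of Theorem~\ref{thm:upper}.
\begin{enumerate}
\item Let $\eta\eqdef\gamma/(4\pi R)$. Fix an $(\eta/2)$-separated set $W\subseteq\Ball(B)$ such that $|\phi_D|\ge\delta/2$ on $W$ and every point of $F$ is within $\eta$ of $W$. (Any maximal $(\eta/2)$-separated subset of $F$ will do.)
\item For $\omega\in W$, compute $\widehat\phi(\omega)\eqdef\frac1n\sum_{j=1}^ne^{2\pi i\,\omega\cdot x_j}$.
\item Return any $\nu\in\Ball(R)$ that satisfies the following, or $0$ if there is none:
\begin{equation}\label{eq:test}
\Bigl|\widehat\phi(\omega)/\phi_D(\omega)-(1-\alpha)e^{2\pi i\,\omega\cdot\nu}\Bigr|\le\alpha+\gamma/2\qquad\text{for all }\omega\in W.
\end{equation}
\end{enumerate}}}
\end{center}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\alpha,\tau\in(0,1/2)$, $A,\delta\in(0,1]$ and $\eps,R,B>0$, with $\gamma\eqdef(1-\alpha)A-\alpha>0$. Suppose that the $(\eps,A,\delta)$-frequency-witness condition holds, that $F\subseteq\Ball(B)$, and that $\|\mu\|\le R$. If
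\[
n\ge\frac{256}{(\gamma\delta)^2}\left(d\log\Bigl(1+\frac{16\pi RB}{\gamma}\Bigr)+\log\frac4\tau\right),
\]
then with probability at least $1-\tau$ Algorithm~1 returns a point within $\eps$ of $\mu$.
\end{theorem}

\begin{proof}
We have $\E[\widehat\phi]=\phi_D\phi_z$ and $|W|\le(1+16\pi RB/\gamma)^d$. Apply Hoeffding's inequality to real and imaginary parts. Except with probability $4|W|e^{-n(\gamma\delta)^2/256}\le\tau$, we get $|\widehat\phi-\phi_D\phi_z|\le\gamma\delta/8$ on $W$, and therefore $|\widehat\phi/\phi_D-\phi_z|\le\gamma/4$ on $W$. Also $|\phi_z(\omega)-(1-\alpha)e^{2\pi i\,\omega\cdot\mu}|=\alpha|\phi_Q(\omega)|\le\alpha$. Thus $\mu$ satisfies~\eqref{eq:test}, even with $\alpha+\gamma/4$ on the right.

The output $\nu$ therefore satisfies~\eqref{eq:test} as well. Put $v\eqdef\nu-\mu$. For $\omega\in W$, the triangle inequality gives
\[
(1-\alpha)|\sin(\pi\,\omega\cdot v)|=\tfrac12(1-\alpha)\bigl|e^{2\pi i\,\omega\cdot\nu}-e^{2\pi i\,\omega\cdot\mu}\bigr|<\alpha+\gamma/2\;.
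\]
Since $\|v\|\le2R$, moving $\omega$ by at most $\eta$ changes the left side by at most $2\pi R\eta=\gamma/2$. So on all of $F$ the left side is less than $\alpha+\gamma=(1-\alpha)A$. The witness condition now forces $\|v\|<\eps$.
\end{proof}

Substituting the parameters of~\cite{DIKL26} gives their upper bound. As usual, a logarithm inside $O(\cdot)$ is read as being at least $1$.

\begin{corollary}[{\cite[Theorem 3.2]{DIKL26}}]\label{cor:upper}
Suppose that the $(\eps,A,\delta)$-frequency-witness condition holds with $\gamma_0\eqdef(1-\alpha)A-2\alpha>0$, and that $\|\mu\|\le R$ with $R>1$. Suppose also that $M_1<\infty$ and that $\phi_D$ is $L$-Lipschitz on $\Ball(B)$, where $B\eqdef\sqrt d\,M_1/(2\pi\delta)$. Then, given a value oracle for $\phi_D$, one can estimate $\mu$ to error $\eps$ with probability at least $2/3$ from
\[
O\left(\frac{d\log\Lambda}{(\gamma_0\delta)^2}\right)\text{ samples},\qquad\text{where }\Lambda\eqdef\frac{\sqrt d\,M_1RL}{\delta^2A}\;.
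\]
\end{corollary}

\begin{proof}
Fact~\ref{fact:decay} gives $F\subseteq\Ball(B)$. We have $\gamma\ge\gamma_0$ and $\gamma\ge(1-\alpha)A/2\ge A/4$, so $RB/\gamma\le\Lambda\delta/L$. Theorem~\ref{thm:upper} then gives the sample bound when $L\ge\delta$, a normalization that is implicit in the cover-size estimate of~\cite{DIKL26}. The case $L<\delta$ is covered in Appendix~\ref{app}.

The Lipschitz bound also lets us run Algorithm~1 with finitely many operations and oracle calls. For Step~1, query a finite $\min\{\eta/2,\delta/(2L)\}$-net of $\Ball(B)$, keep the points with $|\phi_D|\ge\delta/2$, and take a maximal $(\eta/2)$-separated subset of them. For Step~3, search a finite $\gamma/(8\pi B)$-net of $\Ball(R)$. Its point nearest to $\mu$ satisfies~\eqref{eq:test}, because $\mu$ does so with slack $\gamma/4$.
\end{proof}

\section{Sample Complexity Lower Bound}\label{sec:lower}

We now show that estimation is hard when $\phi_D$ has little mass outside narrow bands around the multiples of $1/\eps$.

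\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha\in(0,1/2)$ and $\eps,\delta,\sigma>0$. Suppose that $D$ is a distribution on $\R$ with
\begin{enumerate}
\item $\|\phi_D(\omega)\,\Ind\{\dist(\eps\omega,\Z)>\alpha/12\}\|_{L^2}\le\delta$, and
\item $\Pr_{y\sim D}[|y|\ge r]\le\sigma/r$ for all $r>0$.
\end{enumerate}
Then estimating $\mu$ to error $\eps$ with probability at least $2/3$ requires $n\ge\frac1{100}(\sigma\delta^2)^{-1/3}$ samples.
\end{theorem}

\begin{remark}[Comparison with the Original Statement]\label{rem:implies}
Theorem~4.1 of~\cite{DIKL26} assumes Condition~1 with $c\alpha$ in place of $\alpha/12$ for a small constant $c$, Condition~2, and $\sigma>C\delta$ for a large constant $C$. It concludes that
\[
n=\Omega\Bigl(1\big/\bigl((\delta\sigma)^{1/3}+(\eps/\alpha)^3(\delta/\sigma)^2\bigr)\Bigr)\;.
\]
Theorem~\ref{thm:lower} implies this for all $c\le1/12$ and $C\ge1$, even without the second summand. If $\delta\le1$, then $\sigma\delta^2\le\sigma\delta$. If $\delta>1$, then $\sigma\delta>1$ and it is enough that $n$ is a positive integer. The exponent of $\delta$ is not new: the calculation in~\cite{DIKL26} also gives $(\sigma\delta^2)^{1/3}$ for the first summand.
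\end{remark}

The following lemma constructs the adversary.

\begin{lemma}[Compound Poisson Matching]\label{lem:match}
For $\alpha\in(0,1/2)$ and $\eps>0$, there is a real random variable $Z$ such that
\begin{enumerate}
\item $\Pr[Z=0]\ge e^{-\alpha}$;
\item $\phi_Z(\omega)=\phi_{3\eps-Z}(\omega)$ whenever $\dist(\eps\omega,\Z)\le\alpha/12$;
\item $\Pr[|Z|\ge r]\le4\eps/r$ for all $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ take each value $k\in\{1,-3,5,-7,\dots\}$ with probability $8/(\pi k)^2$. By Fact~\ref{fact:triangle}, these probabilities sum to $1$ and
\begin{equation}\label{eq:linear}
\E[\sin(\theta J)]=2\theta/\pi\qquad\text{for }|\theta|\le\pi/2\;.
\end{equation}
Set $N\eqdef\lceil3\pi/(4\alpha)\rceil\le3/\alpha$ and $\lambda\eqdef3\pi/(4N)\le\alpha$. Take $K\sim\mathrm{Poisson}(\lambda)$ and copies $J_1,J_2,\dots$ of $J$, all independent, and define
\[
Z\eqdef N\eps\,(J_1+\dots+J_K)\;.
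\]
Item~1 holds because $\Pr[K=0]=e^{-\lambda}$.

For Item~2, write $\eps\omega=m+t$ with $m\in\Z$ and $|t|\le\alpha/12$. Then $\theta\eqdef2\pi Nt$ has $|\theta|\le\pi/2$. Since $mNJ$ is an integer, \eqref{eq:linear} gives
\[
\phi_Z(\omega)=\exp\bigl(\lambda(\E[e^{i\theta J}]-1)\bigr)=\rho\,e^{2i\lambda\theta/\pi}=\rho\,e^{3\pi it}\;,
\]
where $\rho\eqdef\exp(\lambda(\E[\cos(\theta J)]-1))$ is real. Hence $\phi_{3\eps-Z}(\omega)=e^{6\pi it}\,\overline{\phi_Z(\omega)}=\phi_Z(\omega)$.

For Item~3, note that for $j\ge1$,
\[
\Pr[|J|\ge2j+1]\le\frac8{\pi^2}\sum_{l\ge j}\frac1{4l(l+1)}=\frac2{\pi^2j}\le\frac1{2j+1}\;.
\]
As $J$ is odd, $\Pr[|J|\ge s]\le1/s$ for every $s>0$. If $|Z|\ge r$, then one of the $K$ jumps has $|J_l|\ge r/(KN\eps)$. A union bound conditional on $K$ yields
\[
\Pr[|Z|\ge r]\le\E[K^2]\,\frac{N\eps}r=(1+\lambda)\frac{3\pi}4\cdot\frac\eps r\le\frac{4\eps}r\;.\qedhere
\]
\end{proof}

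\begin{remark}[Construction of~\cite{DIKL26}]
Lemma~\ref{lem:match} takes the place of Lemma~4.6 of~\cite{DIKL26}. That proof convolves four rectangular windows, periodizes the result, and inverts it with a Dirac comb. It then bounds the mass and tails of the resulting signed measure by differentiating a product of sinc functions, after which the measure is split and padded to obtain two distributions. None of these steps is needed here, because $Z$ is a random variable from the outset.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $y\sim D$ be independent of $Z$, and let $P_0$ and $P_1$ be the laws of $y+Z$ and $y+3\eps-Z$. Since $e^{-\alpha}\ge1-\alpha$, these are $\alpha$-contaminated distributions with targets $0$ and $3\eps$. The difference $\phi_{P_0}-\phi_{P_1}=\phi_D\cdot(\phi_Z-\phi_{3\eps-Z})$ vanishes when $\dist(\eps\omega,\Z)\le\alpha/12$ and has modulus at most $2|\phi_D|$ elsewhere. By Condition~1 and Fact~\ref{fact:plancherel},
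\begin{equation}\label{eq:local}
|P_0(S)-P_1(S)|\le2\delta\sqrt{|S|}\qquad\text{for all bounded Borel sets }S.
\end{equation}
We claim that $\dtv(P_0,P_1)\le33(\sigma\delta^2)^{1/3}$.

First suppose that $\eps\le7\sigma$. Split an arbitrary Borel set $S$ into its parts outside and inside $(-2r,2r)$. By~\eqref{eq:local} and the tail bounds for $y$ and $Z$,
\[
P_0(S)-P_1(S)\le\Pr[|y+Z|\ge2r]+2\delta\sqrt{4r}\le\frac{\sigma+4\eps}r+4\delta\sqrt r\le\frac{29\sigma}r+4\delta\sqrt r\;.
\]
Taking $r=(\sigma/\delta)^{2/3}$ proves the claim.

If instead $\eps>7\sigma$, the claimed bound exceeds $1$. Indeed, $I\eqdef[-10\sigma,10\sigma]$ is then disjoint from $I+3\eps$, and both $P_0(I)$ and $P_1(I+3\eps)$ are at least $0.9e^{-1/2}>0.54$. So $0.08\le P_0(I)-P_1(I)\le2\delta\sqrt{20\sigma}$ by~\eqref{eq:local}, which gives $\sigma\delta^2\ge1/12500>33^{-3}$.

Finally, a successful estimator lands in $[-\eps,\eps]$ with probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$. Therefore
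\[
1/3\le\dtv(P_0^{\otimes n},P_1^{\otimes n})\le n\,\dtv(P_0,P_1)\le33\,n\,(\sigma\delta^2)^{1/3}\;,
\]
and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:informal}}\label{ssec:informal}

The regularity conditions are $M_1<\infty$, together with a known bound $\|\mu\|\le R$ for the upper bound and Condition~2 of Theorem~\ref{thm:lower} for the lower bound.

Let $\delta\eqdef\delta(\eps,\alpha,D)>0$. Since $|\sin(\pi t)|\ge2\,\dist(t,\Z)$, the $(\eps,2\alpha,\delta/2)$-frequency-witness condition holds. Here $\gamma=\alpha(1-2\alpha)$, which is positive for every $\alpha\in(0,1/2)$. By Fact~\ref{fact:decay} and Theorem~\ref{thm:upper}, $O_\alpha\bigl(d\,\delta^{-2}\log(\sqrt d\,M_1R/\delta)\bigr)$ samples suffice.

Now let $d=1$ and take any $\beta>\delta(\eps,\alpha/12,D)$. There is a $v\ge\eps$ such that $|\phi_D|\le\beta$ on the set $\{\omega:\dist(v\omega,\Z)\ge\alpha/12\}$. As in~\cite{DIKL26}, Fact~\ref{fact:decay} bounds the integral of $|\phi_D|^2$ over this set by
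\[
\int_\R\min\Bigl\{\beta,\frac{M_1}{2\pi|\omega|}\Bigr\}^2d\omega=\frac{2M_1\beta}\pi\le M_1\beta\;.
\]
An estimator with error $\eps$ also has error at most $v$. Apply Theorem~\ref{thm:lower} with accuracy $v$, and let $\beta$ decrease to $\delta(\eps,\alpha/12,D)$. This gives $n\ge\frac1{100}\bigl(\sigma M_1\,\delta(\eps,\alpha/12,D)\bigr)^{-1/3}$.\qed

\appendix
\section*{Appendix}

\section{Omitted Content from Section~\ref{sec:upper}}\label{app}

We prove Corollary~\ref{cor:upper} without the normalization $L\ge\delta$. A small Lipschitz constant forces $D$ to be concentrated, so we can shrink $R$ by first recentering at a median.

For $y\sim D$ and a coordinate $j$, let $f(t)\eqdef1-\operatorname{Re}\phi_D(te_j)=\E[1-\cos(2\pi ty_j)]$. Put $t_0\eqdef M_1/(2\pi)\le B$, so that $f(t)\le Lt$ on $[0,t_0]$. Fact~\ref{fact:decay} and the inequality $1-\cos2s\le4(1-\cos s)$ give
\[
1/2\le f(2t_0)\le4f(t_0)\le4Lt_0\;.
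\]
Hence $LM_1\ge\pi/4$, which implies $\sqrt d=O(\Lambda)$, and also $u\eqdef1/(10dL)\le t_0$. Averaging $f$ over $[0,u]$ yields
\[
\frac12\Pr\Bigl[|y_j|\ge\frac1{\pi u}\Bigr]\le\E\Bigl[1-\frac{\sin(2\pi uy_j)}{2\pi uy_j}\Bigr]\le\frac{Lu}2=\frac1{20d}\;.
\]
By a union bound, $\|y\|_\infty\le4dL$ with probability at least $0.9$.

The assumption $\gamma_0>0$ forces $\alpha<1/3$, so each sample lies in the cube $\mu+[-4dL,4dL]^d$ with probability at least $0.6$. By Hoeffding's inequality, with probability at least $5/6$ a strict majority of $O(1)$ samples lies in this cube, and then so does their coordinatewise median. Subtracting this median from fresh samples gives an instance whose target has norm at most $R'\eqdef4d^{3/2}L$. Since $\gamma\ge A/4$, $R>1$ and $\delta\le1$, we have $R'B/\gamma\le4d^{3/2}\Lambda=O(\Lambda^4)$. Theorem~\ref{thm:upper}, with $R'$ in place of $R$ and $\tau=1/6$, completes the proof.\qed

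\end{document}
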